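# No local construction reduces weighted matching to cardinality matching in general graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For bipartite graphs with integer weights, splitting the points turns a maximum weight matching problem into a maximum cardinality problem with the same optimum. We prove that nothing of this kind exists for general graphs. Any construction that replaces each point and each weighted edge separately by a gadget distorts the optimum by a factor of at least $21/20-o(1)$ on $n$ points. This holds already for weights 1 and 2, and the gadgets may be arbitrarily large, may all be different, and may be random. If the point gadgets have size $o(n^{2/3})$, the factor is at least $11/10-o(1)$. Conversely, for integer weights we give a splitting with factor $7/5$, where the known one has factor $3/2$. Splittings that treat all points alike cannot beat $4/3-o(1)$ as the largest weight grows.

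KEY WORDS & PHRASES: *matching, Tutte–Berge theorem, total dual integrality, gadget, graph unfolding.*

## 1. INTRODUCTION

[Graphs are finite and undirected, and $\nu(H)$ is the largest size of a matching in $H$. A *weighting* of a set $V$ gives each pair $e$ of points of $V$ a weight $w(e)\in\{0,1,\dots,W\}$. Pairs of weight 0 play the part of non-edges, and $\nu(w)$ is the largest weight of a matching.]

The cardinality matching problem is governed by the theorem of TUTTE [13] and BERGE [2].

(1.1) *For each graph $H$,*
$$\nu(H)=\min_X\Big(|X|+\sum_Z\lfloor\tfrac12|Z|\rfloor\Big),$$
*where $X$ runs over the sets of points and $Z$ over the components of $H-X$.*

[A set $X$ attaining the minimum is called a *barrier*.] Its weighted counterpart is due to CUNNINGHAM & MARSH [7], and sharpens the polyhedral theorem of EDMONDS [8].

(1.2) *For each weighting $w$ there are nonnegative integers $y_v$ $(v\in V)$ and $t_B$ $(B\subseteq V)$ with*
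$$y_u+y_v+\sum_{B\supseteq\{u,v\}}t_B\ge w(\{u,v\})\quad\text{for all pairs,}\qquad \sum_v y_v+\sum_B t_B\lfloor\tfrac12|B|\rfloor=\nu(w),$$
*such that the sets $B$ with $t_B>0$ are nested.*

[Sets are *nested* if any two are disjoint or comparable.] SCHRIJVER & SEYMOUR [12] gave a second proof of (1.2). They remarked that it does not seem to follow from the theorems of Tutte and Edmonds by elementary constructions, although many other strengthenings of those theorems do.

In the bipartite case such a construction exists. Let the *unfolding* $C(w)$ have points $(v,i)$, for $v\in V$ and $1\le i\le W$, with $(u,i)$ joined to $(v,j)$ when $i+j=w(\{u,v\})+1$. KAO, LAM, SUNG & TING [10] proved:

(1.3) *If the pairs of positive weight form a bipartite graph, then $\nu(C(w))=\nu(w)$.*

Since $C(w)$ is built edge by edge, it also converts unweighted algorithms into weighted ones when the input changes over time or is held by several parties. BERNSTEIN, DUDEJA & LANGLEY [5] exploited this. In general graphs, however, unfolding loses a factor $3/2$, as a triangle with weights 2 shows. BERNSTEIN et al. [4] singled out its apparent restriction to bipartite graphs as the obstacle to a reduction with small loss.

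The known ways around this obstacle are adaptive: each unweighted instance depends on the solution of the previous ones. See HUANG & KAVITHA [9] and PETTIE [11] for exact reductions, and BERNSTEIN & CHEN [3] for an approximate dynamic one. We know of no earlier result that excludes a better edge-by-edge construction.

We consider all such constructions at once. A *local construction* on $V$ consists of

- pairwise disjoint graphs $A_v$ (one for each point) and $B_e$ (one for each pair), and
- for each pair $e=\{u,v\}$ and each weight $i\ge1$, a set $E_{e,i}$ of further edges with both ends in the set $U_e$ of points of $A_u$, $A_v$ and $B_e$.

Let $H(w)$ be the union of all $A_v$, all $B_e$, and the sets $E_{e,w(e)}$ with $w(e)>0$. Put
$$r(w)=\nu(H(w))-\nu(H(0)).$$
The construction has *ratio* $\rho$, with *scale* $\kappa>0$ and *error* $h\ge0$, if for all weightings $w$

$$(1)\qquad \kappa\,\nu(w)-h\;\le\; r(w)\;\le\;\rho\kappa\,\nu(w)+h .$$

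[The error is 0 unless mentioned. The gadgets may have any size, and those of different points or pairs need not be related. If the private points of an edge gadget are meant to exist only for one weight, we keep them permanently in $B_e$; this changes $\nu$ by a known amount.]

In section 3 we show that, already for $W=2$, every local construction on $n$ points has ratio at least $21/20-o(1)$. In particular none is exact for $n\ge1356$. This confirms the remark of Schrijver and Seymour as far as local reductions to (1.1) are concerned. If the $A_v$ have average size $o(n^{2/3})$, the ratio is at least $11/10-o(1)$.

In section 4 we use (1.2) to lower the ratio $3/2$ to $7/5$. We also show that this is not far from the best possible for constructions that merely split all points in the same way.

The best ratio is not determined here, and the lower bounds say nothing about non-local or adaptive reductions.

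## 2. A LEMMA ON HALF-MATCHINGS

A *half-matching* in $H$ is a function $\varphi$ from the edges to $\{0,\frac12,1\}$ whose values sum to at most 1 at each point. We write $|\varphi|$ for the sum of all its values, and identify matchings with their characteristic functions. The edges of value $\frac12$ form disjoint paths and circuits, which avoid the edges of value 1.

Part (i) of the following lemma is a variant of known facts on fractional matchings (cf. BALAS [1]), and its proof is the usual blossom argument of Edmonds.

<u>LEMMA</u>. *Let $\varphi$ be a half-matching in $H$. There is a collection $\mathcal C$ of disjoint odd circuits, with $\varphi=\frac12$ on their edges, that has the following properties.*

(i) $\nu(H)+\frac12|\mathcal C|\ge|\varphi|$.

(ii) *Let $H'$ arise from $H$ by adding edges, let $X$ be a barrier of $H'$, and let $\mathcal C'\subseteq\mathcal C$. If $q$ components of $H'-X$ include a circuit of $\mathcal C'$, then*
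$$\nu(H')\ge\nu(H)+\tfrac12(|\mathcal C'|-q).$$

PROOF. Consider pairs $(M,\mathcal C)$, where $M$ is a matching and $\mathcal C$ is a collection of odd circuits on which $\varphi=\frac12$, such that

- on each circuit of $\mathcal C$, all points but one are matched by $M$ along the circuit, and the last point is not covered by $M$;
- $|M|+\frac12|\mathcal C|\ge|\varphi|$.

One such pair is obtained by taking the edges of value 1 and alternate edges of value $\frac12$. Choose a pair with $|M|$ largest. We claim that $|M|=\nu(H)$.

If not, $M$ has an augmenting path. We may rotate $M$ on any circuit of $\mathcal C$ so as to uncover any prescribed point of it. Choose the rotations and an augmenting path $P$ so that $P$ is shortest. Let $p,p'$ be its ends.

Suppose an inner point of $P$ lies on a circuit of $\mathcal C$ not containing $p$, and let $s$ be the first such point, counted from $p$. The edge by which $P$ reaches $s$ is not in $M$. Rotating that circuit to uncover $s$ makes the part of $P$ from $p$ to $s$ augmenting, a contradiction. The same holds for $p'$. No circuit of $\mathcal C$ contains both $p$ and $p'$, so no inner point of $P$ is on a circuit of $\mathcal C$. Now augment along $P$ and discard the at most two circuits containing $p$ or $p'$. This gives a pair with a larger matching. So the claim holds, and (i) follows.

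For (ii), let $\psi$ equal $\frac12$ on the circuits of $\mathcal C'$ and agree with $M$ elsewhere. Then $\psi$ is a half-matching with $|\psi|=\nu(H)+\frac12|\mathcal C'|$. The edges meeting $X$ carry at most $|X|$. The edges inside a component $Z$ of $H'-X$ carry at most $\frac12|Z|\le\lfloor\frac12|Z|\rfloor+\frac12$. If $Z$ includes no circuit of $\mathcal C'$, the support of $\psi$ in $Z$ consists of disjoint paths, and then these edges carry at most $\lfloor\frac12|Z|\rfloor$. Hence $|\psi|\le\nu(H')+\frac12q$. □

## 3. LOCAL CONSTRUCTIONS

The idea of the lower bound is as follows. Locality forces the gadgets of a triangle with weights 2 to carry a half-matching worth 3, although the true value is 2. So the construction must lose the difference on odd circuits that wind round the triangle. We take two families of triangles, joined by edges of weight 1, and complete one family to a clique. This does not increase the true optimum. But a barrier for the completed graph does not depend on where the triangles were, so it misses many of their odd circuits, and the lemma yields matchings that are too large.

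THEOREM 1. *Let $W=2$ and $|V|=6k$, with $k$ even. Suppose a local construction satisfies* (1), *and let $a$ be the average number of points of the graphs $A_v$. Then*

$$(2)\qquad \rho+\frac{2h}{5\kappa k}\;\ge\;\frac{21}{20+15/\sqrt k}$$

*and*

$$(3)\qquad \rho+\frac{2h}{5\kappa k}\;\ge\;\frac{11}{10}-\frac{a}{10\,\kappa\,k^{2/3}} .$$

PROOF. Fix a maximum matching $D$ of $H(0)$. For a pair $e$, let $g_e$ be the value of $r$ when $e$ has weight 2 and all other pairs have weight 0. In the corresponding graph choose $g_e$ disjoint augmenting paths for $D$, and call them the *paths of* $e$. Each uses an edge of $E_{e,2}$, and so lies within $U_e$. Let $D_e$ be the matching obtained from $D$ by augmenting along them.

If $w$ equals 2 on a perfect matching of $V$ and 0 elsewhere, then $r(w)$ is the sum of the corresponding $g_e$, because their sets $U_e$ are disjoint. Averaging (1) over all perfect matchings shows that the mean $\bar g$ of the $g_e$ satisfies

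$$(4)\qquad 3k\,\bar g\ge 6\kappa k-h .$$

*Three weightings.* Split $V$ uniformly at random into sets $S_1,S_2$ of size $3k$. Split each $S_j$, uniformly and independently, into $k$ *triangles*. Let $\Pi_j$ be the set of the $3k$ pairs inside the triangles of $S_j$.

Let $w_0$ equal 2 on $\Pi_1\cup\Pi_2$, 1 on all pairs between $S_1$ and $S_2$, and 0 elsewhere. For $j=1,2$, let $w_j$ arise from $w_0$ by giving weight 2 to all pairs inside $S_j$. Then $H(w_j)$ arises from $H(w_0)$ by adding edges. Note that $w_1$ is determined by $S_1$ and $\Pi_2$.

Taking one pair in each triangle and matching the remaining points across gives $\nu(w_0)\ge5k$. Under $w_1$, a pair meeting $S_1$ weighs as much as it has points in $S_1$, and a matching uses at most one pair of each triangle of $S_2$. So $\nu(w_1)\le3k+2k$, and likewise for $w_2$.

Write $r_j=r(w_j)$, $G_j=\sum_{e\in\Pi_j}g_e$ and $G=G_1+G_2$. From (1) and (4),

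$$(5)\qquad r_0\ge5\kappa k-h,\qquad r_1+r_2\le10\rho\kappa k+2h,\qquad \mathbf E\,G\ge12\kappa k-2h .$$

*A half-matching.* On $H(w_0)$ define
$$\varphi=D+\tfrac12\sum_{e\in\Pi_1\cup\Pi_2}(D_e-D).$$
Each point lies in $U_e$ for at most two of these pairs $e$. So on the edges at any point, $\varphi$ is the mean of two matchings. Thus $\varphi$ is a half-matching, and $|\varphi|=|D|+\frac12G$.

An odd circuit on which $\varphi=\frac12$ lies within $U_e\cup U_f\cup U_{f'}$ for the three pairs $e,f,f'$ of a single triangle $T$. We say that it *belongs to* $T$.

(6) *An odd circuit belonging to $T$ shares an edge with the paths of each pair in $T$, and meets $A_v$ for each $v\in T$.*

Indeed, if it shares no edge with the paths of $e$, then on its edges $\varphi=\frac12(D_f+D_{f'})$. If it avoids $A_v$, where $v$ is the common point of $f$ and $f'$, then on its edges
$$\varphi=\tfrac12D_e+\tfrac12(D_f+D_{f'}-D).$$
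Here $D_f+D_{f'}-D$, restricted to the edges avoiding $A_v$, is a matching, since $U_f$ and $U_{f'}$ overlap only in $A_v$. In either case the odd circuit would lie in a union of two matchings, which is impossible.

Apply the lemma to $\varphi$. Let $\mathcal C_j$ consist of the circuits of $\mathcal C$ that belong to triangles in $S_j$. Choose a barrier $X_j$ of $H(w_j)$ *depending only on* $w_j$. Let $q_j$ be the number of components of $H(w_j)-X_j$ that include a circuit of $\mathcal C_j$. The lemma gives
$$r_0+\tfrac12|\mathcal C|\ge\tfrac12G\qquad\text{and}\qquad r_j\ge r_0+\tfrac12(|\mathcal C_j|-q_j).$$
Hence

$$(7)\qquad r_1+r_2\;\ge\; r_0+\tfrac12G-\tfrac12(q_1+q_2).$$

We shall bound $\mathbf E\,q_1$ in two ways; the bounds for $q_2$ are symmetric. Condition on $S_1$ and $\Pi_2$. This fixes $r_1$, the barrier $X=X_1$ and the components $Z$ of $H(w_1)-X$, while the triangles of $S_1$ remain uniformly distributed.

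*Proof of* (3). Let $s_Z$ be the number of $v\in S_1$ such that $Z$ meets $A_v$. By (6), $Z$ is counted in $q_1$ only if these $s_Z$ points include a triangle. The probability of this is at most
$$\min\Big\{1,\;k\Big(\frac{s_Z}{3k}\Big)^3\Big\}\le k^{1/3}\,\frac{s_Z}{3k}.$$
Moreover $\sum_Zs_Z$ is at most the total number of points of the $A_v$ with $v\in S_1$. Adding the symmetric bound gives $\mathbf E(q_1+q_2)\le2ak^{1/3}$. Now (5) and (7) yield
$$10\rho\kappa k+2h\;\ge\;11\kappa k-2h-ak^{1/3},$$
which is (3).

*Proof of* (2). Let $\Delta_Z$ be the set of points of $Z$ that $D$ does not match within $Z$, and let $d_Z=|\Delta_Z|$. Then $D$ has $\lfloor\frac12|Z|\rfloor-\lfloor\frac12d_Z\rfloor$ edges inside $Z$, and at most $|X|$ edges meeting $X$. As $X$ is a barrier,

$$(8)\qquad \sum_Z\lfloor\tfrac12d_Z\rfloor\le r_1 .$$

Let $e$ be a pair with $w_1(e)=2$. A *detour* of $e$ is a subpath $Q$ of a path $P$ of $e$ such that

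- $Q$ has at least one edge and avoids $X$;
- each end of $Q$ is joined to a point of $X$ by an edge of $P$ that is not in $D$.

Distinct detours of $e$ are disjoint. Let $c_e$ be their number. We claim that for each matching $M$ of pairs with $w_1=2$,

$$(9)\qquad \sum_{e\in M}(g_e+c_e)\le r_1 .$$

To see this, augment $D$ along the paths of all $e\in M$. The result is a matching of $H(w_1)$ with $|D|+\sum g_e$ edges. If $Z$ includes $j$ detours of pairs in $M$, this matching joins at least $2j$ points of $Z$ to $X$. It therefore has at most $\lfloor\frac12|Z|\rfloor-j$ edges inside $Z$. So its size is at most $\nu(H(w_1))-\sum c_e$, which proves (9).

Average (9) over the matchings that consist of a perfect matching of $S_1$ and one pair from each triangle of $S_2$. A given pair in $S_1$ occurs in such a matching with probability $1/(3k-1)$, and in $\Pi_1$ with twice that probability. Hence

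$$(10)\qquad \mathbf E\sum_{e\in\Pi_1}c_e\;\le\;2r_1-\mathbf E\,G_1-\tfrac23G_2 .$$

Now let $Z$ be counted in $q_1$, so that it includes an odd circuit belonging to some triangle $T$ of $S_1$. There are two possibilities.

First, suppose $\Delta_Z\cap U_e=\emptyset$ for some pair $e$ in $T$. By (6), some path $P$ of $e$ has an edge inside $Z$. Let $Q$ be the maximal subpath of $P$ that contains this edge and avoids $X$. An end of $Q$ lies in $Z\cap U_e$, so $D$ matches it within $Z$. It is therefore not an end of $P$, and the edge by which $P$ continues from it to $X$ is not in $D$. Thus $Q$ is a detour of $e$. So at most $\sum_{e\in\Pi_1}c_e$ components are of this first kind.

Secondly, suppose $\Delta_Z$ meets $U_e$ for all three pairs $e$ in $T$. No point is in all three sets, so $d_Z\ge2$. Moreover $T$ contains a pair $e=\{u,v\}$ such that $\Delta_Z$ meets $B_e$, or meets both $A_u$ and $A_v$. The pairs with this property are determined by $Z$, and there are at most $d_Z+\binom{d_Z}2$ of them. So the probability that $Z$ is of the second kind is at most
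$$\min\Big\{1,\frac{d_Z(d_Z+1)}{3k-1}\Big\}\;\le\;\sqrt{\frac{d_Z(d_Z+1)}{3k-1}}\;\le\;\frac{3}{\sqrt k}\,\lfloor\tfrac12d_Z\rfloor .$$
Here we used $d(d+1)\le12\lfloor d/2\rfloor^2$ for $d\ge2$. By (8), the expected number of components of the second kind is at most $3r_1/\sqrt k$.

Combining this with (10), removing the conditioning, and adding the symmetric bound, we get
$$\mathbf E(q_1+q_2)\le\Big(2+\frac3{\sqrt k}\Big)\mathbf E(r_1+r_2)-\frac53\,\mathbf E\,G .$$
Substitution in (7) gives
$$\Big(2+\frac{3}{2\sqrt k}\Big)\mathbf E(r_1+r_2)\;\ge\;\mathbf E\,r_0+\frac43\,\mathbf E\,G .$$
By (5) this implies
$$\Big(2+\frac{3}{2\sqrt k}\Big)(10\rho\kappa k+2h)\;\ge\;21\kappa k-\frac{11}3h .$$
Divide by $\kappa k\,(20+15/\sqrt k)$. Since $\frac15+\frac{11}{60}<\frac25$, we obtain (2). □

For arbitrary $n$ one applies theorem 1 after discarding at most 11 points. The right hand side of (2) exceeds 1 for $k=226$, so no local construction on $n\ge1356$ points has ratio 1 and error 0. If $h=0$, a single pair of weight 1 shows that $\rho\kappa\ge1$. Hence (3) gives $\rho\ge11/10-o(1)$ whenever $a=o(n^{2/3})$.

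The theorem covers two further liberties.

*Adjoined points.* Add $h$ new points to the construction, with edges at them that depend on $w$ in any manner. This changes $r(w)$ by at most $h$. So $o(\kappa n)$ such points do not affect the limits in (2) and (3).

*Random constructions.* Apart from the appeals to (1), the proof derives inequalities that hold for every local construction and are linear in $a$ and the values $r(w)$. So (2) and (3) remain true if the construction is random, (1) is required only of the expectation of $r(w)$ for each fixed $w$, and $a$ is replaced by its expectation.

## 4. SPLITTING POINTS

A *splitting* is given by a finite set $T$ and graphs $Q_1,\dots,Q_W$ on $T$, loops being allowed. For a weighting $w$ of any set $V$, the graph $H(w)$ has point set $V\times T$. The points $(u,s)$ and $(v,t)$ are joined when $i=w(\{u,v\})$ is positive and $st$ is an edge of $Q_i$. This is a local construction with $r(w)=\nu(H(w))$.

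The unfolding $C(w)$ is a splitting. So is the *layered graph* $L(w)$, in which $(u,i)$ is joined to $(v,i)$ for $1\le i\le w(\{u,v\})$. Layers of this kind were used by CROUCH & STUBBS [6]. A matching of weight $m$ gives a matching of size $m$ in each of these two graphs. We shall use the standard bound

$$(11)\qquad \nu(L(w))\le2\nu(w).$$

For its proof, take a matching greedily in order of decreasing weight. Its pairs of weight at least $i$ form a maximal matching in layer $i$, and so number at least half the maximum there. Summing over $i$ gives (11).

The unfolding is poor on triangles, where the layered graph is exact. The layered graph is poor on some bipartite graphs, where the unfolding is exact. Because the dual solution in (1.2) is nested, the two defects cannot both be large.

THEOREM 2. *Let $H(w)$ be the disjoint union of four copies of $C(w)$ and one copy of $L(w)$. Then for each weighting $w$,*
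$$5\,\nu(w)\le\nu(H(w))\le7\,\nu(w).$$

PROOF. Only the second inequality needs proof. Take $y,t$ as in (1.2). We may assume that $t_B=0$ for $|B|\le2$, by moving the value on a pair to one of its points. Put
$$Y=\sum_vy_v,\qquad Z_3=\sum_{|B|=3}t_B,\qquad Z'=\sum_{|B|\ge4}t_B\lfloor\tfrac12|B|\rfloor,$$
so that $\nu(w)=Y+Z_3+Z'$.

Let $p_v=y_v+\frac12\sum_{B\ni v}t_B$. Then $p_u+p_v\ge w(\{u,v\})$ for all pairs. Give the point $(v,i)$ of $C(w)$ the value $p_v-i+1$, truncated to the interval $[0,1]$. The two values on each edge sum to at least 1, and the values over $v$ sum to at most $p_v$. Since $\frac12|B|\le\frac54\lfloor\frac12|B|\rfloor$ for $|B|\ge4$, we get

$$(12)\qquad \nu(C(w))\le\sum_vp_v\le Y+\tfrac32Z_3+\tfrac54Z' .$$

Call $B$ a *triple* if $|B|=3$ and $t_B>0$. By nestedness the triples are disjoint. For a triple $B$, let $s_B$ be the sum of $t$ over the proper supersets of $B$, and let $y(B)=\sum_{v\in B}y_v$. Define $w'(e)=\min\{w(e),s_B\}$ if $e$ lies in a triple $B$, and $w'(e)=w(e)$ otherwise. The covering inequalities of (1.2) hold for $w'$ even when $t$ is set to 0 on the triples. So $\nu(w')\le Y+Z'$.

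An edge in layer $i$ of $L(w)$ that is missing from $L(w')$ lies over a triple $B$ with
$$s_B<i\le s_B+t_B+y(B).$$
In each layer a matching has at most one edge over $B$. Hence, by (11),

$$(13)\qquad \nu(L(w))\le\nu(L(w'))+Z_3+Y\le3Y+Z_3+2Z' .$$

Four times (12) added to (13) gives $\nu(H(w))\le7(Y+Z_3+Z')$. □

Theorem 2 yields matchings as well as values. Let $M$ be a matching in $H(w)$ with $|M|\ge\alpha\,\nu(H(w))$, and let $w_M$ be the restriction of $w$ to the pairs over which $M$ has an edge. At most $5W$ of these pairs contain any one point. Since $M$ is a matching in $H(w_M)$, we have
$$\nu(w_M)\ge\tfrac17|M|\ge\tfrac57\,\alpha\,\nu(w).$$
The unfolding alone gives $\frac23\alpha$ in place of $\frac57\alpha$.

Finally we show that splittings leave little further room.

THEOREM 3. *If a splitting has ratio $\rho$ and error 0 on all sets $V$, with one scale $\kappa$, then*
$$\rho\ge\frac43-\frac{4}{3\ln(W+1)} .$$

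PROOF. Put $\Lambda=\ln(W+1)$. We may assume $1\le\rho\le2$. We first show:

(14) *Each subset of $T$ meeting all edges and loops of $Q_i$ has at least $(2-\rho)\kappa i$ elements.*

A single pair of weight $i$ gives a matching of size at least $\kappa i$, that is, a partial injection of $T$ along edges of $Q_i$. Decompose this injection into paths and cycles. We find in $Q_i$ disjoint edges and odd circuits covering $p\ge\kappa i$ points, where a loop counts as an odd circuit. If there are $c$ odd circuits, a set as in (14) has at least $\frac12(p+c)$ elements.

Now let $w$ be a triangle with weights $i$. Over each chosen edge, $H(w)$ contains a circuit of length 6. Over a loop it contains a triangle. Over a longer odd circuit it contains three disjoint copies of that circuit, given by the cyclic shifts of a proper 3-colouring, and two of these copies are joined by an edge. So $\rho\kappa i\ge\nu(H(w))\ge\frac12(3p-c)$. Hence $\frac12(p+c)\ge2p-\rho\kappa i$, which proves (14).

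Next we define a bipartite weighting $w$. For $y=0,\dots,W$ take a left class $L_y$ and a right class $R_y$, each of size $m_y$. Here $m_y=m/(y(y+1))$ for $y\ge1$, and $m_0>2\rho\kappa m\Lambda$. We choose $m$ and $m_0$ so that all sizes are multiples of $W$. For the $j$-th point of $L_y$ and the $j'$-th point of $R_z$, let $i\in\{1,\dots,W\}$ be congruent to $j+j'$ modulo $W$. Give this pair weight $i$ if $i\le y+z$. All other pairs get weight 0. Then
$$\nu(w)\le2\sum_y y\,m_y\le2m\Lambda .$$

By König's theorem, the edges of the bipartite graph $H(w)$ can be covered by at most $2\rho\kappa m\Lambda$ points. Let $\lambda(y,s)$ and $\mu(z,t)$ be the fractions of $L_y\times\{s\}$ and of $R_z\times\{t\}$ that lie in this cover. For $i\le y+z$, the pairs of weight $i$ between $L_y$ and $R_z$ form a biregular graph. So $\lambda(y,s)+\mu(z,t)\ge1$ for each edge $st$ of $Q_i$.

For $0<\xi<1$ put $X_y=\{s\mid\lambda(y,s)\ge\xi\}$ and $Y_z=\{t\mid\mu(z,t)\ge1-\xi\}$. Then $s\in X_y$ or $t\in Y_z$ whenever $st$ is an edge of $Q_i$ with $i\le y+z$. By averaging we can choose $\xi$ so that

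$$(15)\qquad \sum_ym_y(|X_y|+|Y_y|)\le2\rho\kappa m\Lambda .$$

In particular $X_0=Y_0=\emptyset$. So we may define
$$a_s=1+\max\{y\mid s\notin X_y\},\qquad b_s=1+\max\{y\mid s\notin Y_y\},\qquad\theta_s=\tfrac12(a_s+b_s).$$
If $st$ is an edge of $Q_i$, then $a_s+b_t\le i+1$ and $a_t+b_s\le i+1$, whence $\theta_s+\theta_t\le i+1$. Thus (14) applies to the set $\{s\mid\theta_s\le\frac12(i+1)\}$. Let $N(x)$ be the number of $s$ with $\theta_s\le x$. Taking $i=\lfloor2x-1\rfloor$ gives
$$N(x)\ge(2-\rho)\kappa(2x-2)\qquad\text{for }1\le x\le\tfrac12(W+1).$$

We have $\sum_{y\ge a}m_y=m\big(\frac1a-\frac1{W+1}\big)$ for $1\le a\le W+1$. So (15) and the convexity of $1/x$ give
$$\rho\kappa\Lambda\;\ge\;\sum_{s\in T}\Big(\frac1{\theta_s}-\frac1{W+1}\Big)\;=\;\int_1^{W+1}\frac{N(x)}{x^2}\,dx\;\ge\;2(2-\rho)\kappa(\Lambda-2).$$
Hence $3\rho\Lambda\ge4\Lambda-8+4\rho\ge4\Lambda-4$. □

So, as $W$ grows, the best ratio of a splitting lies between $4/3-o(1)$ and $7/5$. For arbitrary local constructions with $W\ge2$ it lies, as $n$ grows, between $21/20-o(1)$ and $7/5$. We do not know the exact value in either case.

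REFERENCES

[1] BALAS, E., *Integer and fractional matchings*, Annals of Discrete Math. 11 (1981) 1–13.

[2] BERGE, C., *Sur le couplage maximum d'un graphe*, C.R. Acad. Sci. Paris 247 (1958) 258–259.

[3] BERNSTEIN, A. & J. CHEN, *From unweighted to weighted dynamic matching in non-bipartite graphs: a low-loss reduction*, arXiv:2510.19049, 2025.

[4] BERNSTEIN, A., J. CHEN, A. DUDEJA, Z. LANGLEY, A. SIDFORD & T.-W. TU, *Matching composition and efficient weight reduction in dynamic matching*, Proc. SODA 2025; arXiv:2410.18936.

[5] BERNSTEIN, A., A. DUDEJA & Z. LANGLEY, *A framework for dynamic matching in weighted graphs*, Proc. STOC 2021.

[6] CROUCH, M. & D. STUBBS, *Improved streaming algorithms for weighted matching, via unweighted matching*, Proc. APPROX/RANDOM 2014.

[7] CUNNINGHAM, W.H. & A.B. MARSH, *A primal algorithm for optimum matching*, Math. Programming Study 8 (1978) 50–72.

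[8] EDMONDS, J., *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards 69B (1965) 125–130.

[9] HUANG, C.-C. & T. KAVITHA, *Efficient algorithms for maximum weight matchings in general graphs with small edge weights*, Proc. SODA 2012.

[10] KAO, M.-Y., T.-W. LAM, W.-K. SUNG & H.-F. TING, *A decomposition theorem for maximum weight bipartite matchings*, SIAM J. Comput. 31 (2001) 18–26.

[11] PETTIE, S., *A simple reduction from maximum weight matching to maximum cardinality matching*, Inform. Process. Lett. 112 (2012) 893–898.

[12] SCHRIJVER, A. & P.D. SEYMOUR, *A proof of total dual integrality of matching polyhedra*, Report ZN 79/77, Mathematisch Centrum, Amsterdam, 1977.

[13] TUTTE, W.T., *The factorization of linear graphs*, J. London Math. Soc. 22 (1947) 107–111.
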